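# Pricing Away Herding in Networks of Nonlinear Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of language-model agents can settle on a confident error. One proposed remedy charges each source a price for attention, but its guarantees cover only agents that average almost linearly. We prove that a bounded number of prices suffices for arbitrary monotone agents. Fix any directed network in which agents see themselves, any attention width and any horizon. Let the agents be deterministic, monotone in the evidence, neutral, and continuous in their attention weights. For every $k$ smaller than the population, there are prices on at most $k$ sources, set before the signals are drawn, under which nobody has influence above $1/k$. With Gaussian signals, the effective sample size is then at least $(\log k)/6$, and a majority vote errs with probability $\exp(-\Omega(\sqrt{\log k}))$. These bounds do not depend on the population size, the network or the agents, and both orders are optimal. For responsive agents who talk until they agree, every individual attains the same error bound. Among symmetric log-concave noise laws, herding can always be priced away if and only if private likelihood ratios are unbounded.

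## 1 Introduction

Discussion can pool a group's evidence, or it can spread one member's mistake to everyone. Liu, Xiong, Zhang and Tang [1] study this tension for large language model (LLM) agents with limited attention. They propose a simple control: source $j$ carries a price $y_j$, and every reader divides the score of that source by $y_j$. When prices give all sources equal total attention, a linear proxy of the population weights all signals equally.

That guarantee transfers to the agents themselves only when they are anchored and stay close to the proxy. The benchmarks in [1] involve unanchored agents giving discrete answers, and the authors note that the evidence there is empirical. So a basic question remains. *Can the operator of a network stop herding through attention prices alone, when the agents' way of reasoning is nonlinear and cannot be changed?*

The obvious policies fail. Perfectly equal attention can leave a dictator, and silencing that dictator can promote another, however often this is repeated (Section 5). The known aggregation theorems for general monotone agents assume that the network is symmetric or that influence is already small [4, 5, 6].

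We show that small influence can always be arranged. The prices must clear a different market, one that rations influence on the final reports. Our contributions are:

▷ **Universal pricing.** On every network with self-exposure, and for every monotone population, pricing at most $k$ sources caps all influences at $1/k$. The resulting error bounds, for numerical estimates and for discrete answers, depend only on $k$, the noise law and, for answers, the signal strength (Theorem 1).

▷ **Accurate consensus.** For responsive nonlinear agents on a strongly connected network, $k$ prices make every agent's limiting belief accurate (Theorem 2).

▷ **Exact limits of pricing.** The Gaussian rates are optimal (Theorem 3). For symmetric log-concave noise, the universal guarantee holds exactly when likelihood ratios are unbounded (Corollary 4).

## 2 Related Work

**Linear social learning.** Golub and Jackson [2] show that DeGroot learning is wise exactly when the largest influence vanishes. Interventions have been designed for linear models, including the equalizer of [1] and the tuning of susceptibilities in [7].

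**Nonlinear social learning.** Cerreia-Vioglio, Corrao and Lanzani [3] study monotone, translation-invariant aggregators and give conditions for wisdom. Our estimating agents are odd members of their class. Mossel, Neeman and Tamuz [4] prove aggregation for monotone, fair dynamics when every symmetry class of agents is large, and show that it can fail otherwise. Kalai [5] and Kalai and Lifshitz [6] characterize aggregation by small Shapley values. These works evaluate a given system. To our knowledge, no earlier result shows that an arbitrary such system can be made wise by discounting boundedly many sources. The condition in our dichotomy is the one that Smith and Sørensen [8] identified for sequential Bayesian learning.

**Techniques.** Clearing a market with Brouwer's theorem is standard, and Menon [12] used a fixed point for matrix scaling. The principle that small influences force concentration is due to Kahn, Kalai and Linial and to Talagrand [9]; see also [11]. Lemma 8 is a variant of it, using Gaussian transport as in Benaïm and Rossignol [10]. The new step is that prices can enforce its hypothesis, through any number of rounds of nonlinear interaction.

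## 3 Problem Formulation

### 3.1 Signals

There are $n$ agents and an unknown $\theta\in\mathbb R$. Agent $j$ privately observes $m\ge1$ signals $e_{jl}=\theta+\xi_{jl}$. Taking $m>1$ allows fresh evidence in later rounds. The noise variables are independent, with a common density $f$ that is symmetric, log-concave and positive on $\mathbb R$.

Let $F$ be the distribution function and $h=f/(1-F)$ the hazard rate. By log-concavity of $f$, the function $F$ is log-concave and $h$ is nondecreasing. Let $\Phi$ be the standard normal distribution function and $Q=F^{-1}\circ\Phi$. For $k\ge2$, our bounds use

$$
v_k=\sup_{z\in\mathbb R}\frac{Q'(z)^2}{z^2+\log k},
\qquad
H_k=h\big(F^{-1}(1-(k+1)^{-2})\big).
$$

For $N(0,s^2)$ noise, $v_k=s^2/\log k$ and $H_k\le 3\sqrt{\log(k+1)}/s$.

### 3.2 Priced Attention

An *exposure sequence* consists of fixed nonnegative matrices $K(0),\dots,K(T-1)$ with positive diagonals. In [1], $K_{ij}=(\bar W_{ij}\pi_j)^{1/\beta}$, where $\bar W$ is exposure, $\pi$ is social power and $\beta$ is attention width. We assume neither symmetry nor connectivity.

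Prices $y\in[1,\infty)^n$ determine attention by the reader rule of [1]:

$$
C_{ij}(t)=\frac{K_{ij}(t)/y_j}{\sum_l K_{il}(t)/y_l}.
$$

Source $j$ is *priced* if $y_j>1$. The same prices apply to all readers in all rounds.

### 3.3 Monotone Populations

We treat the discussion as a black box. Messages may take any form, and only the final reports are constrained. For each $T$-tuple $\mathbf C$ of row-stochastic matrices, agent $i$ reports $b_i(e;\mathbf C)$, where $e\in\mathbb R^{nm}$ lists all signals.

**Definition.** A population is *monotone* if it has the following four properties.

- **(M) Monotonicity.** Each $b_i$ is nondecreasing in $e$.
- **(N) Neutrality.** $b_i(-e;\mathbf C)=-b_i(e;\mathbf C)$ for almost every $e$.
- **(L) Locality.** If $C_{ij}(t)=0$ for all $i\notin S$, $j\in S$ and $t$, then the reports of agents outside $S$ do not depend on the signals of agents in $S$.
- **(C) Continuity.** If $\mathbf C^{(r)}\to\mathbf C$, then $b_i(e;\mathbf C^{(r)})\to b_i(e;\mathbf C)$ for almost every $e$.

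The reports are of one of two kinds. *Answers* take values in $\{-1,1\}$. *Estimates* are real and satisfy $b_i(e+u\mathbf 1)=b_i(e)+u$. For estimates, the collective estimate is $\hat\theta=\frac1n\sum_i b_i$.

Call a function an *aggregator* if it is nondecreasing, odd, and commutes with adding a constant to all arguments. Aggregators are 1-Lipschitz in the supremum norm and are closed under composition.

Suppose that each round an agent applies an aggregator to the past beliefs, depending continuously on its attention row and ignoring other agents of weight zero. This gives a monotone population of estimates. It covers DeGroot and Friedkin–Johnsen updating, weighted trimmed means, and heterogeneous rules with memory.

For answers, take $m=1$, $b_i(0)=\operatorname{sign}(e_i)$ and

$$
b_i(t+1)=\operatorname{sign}\Big((1-\lambda_i)e_i+\lambda_i\sum_jC_{ij}(t)b_j(t)\Big),\qquad 0\le\lambda_i<1.
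$$

For fixed $\mathbf C$, ties occur only on a null set of signals. Off that set the trajectory is locally constant in $\mathbf C$, so (N) and (C) hold. Properties (M) and (L) follow by induction.

## 4 Proposed Methodology

### 4.1 Influence on the Final Reports

We first put answers and estimates on one scale. The *implied estimate* of agent $i$ is

$$
\tau_i(e)=\sup\{u:\ b_i(e-u\mathbf 1)>0\}.
$$

This is the amount by which all evidence can be lowered before the report changes sign. For estimates, $\tau_i=b_i$. Put $g=\frac1n\sum_i\tau_i$, and define the *influence* of agent $j$ by

$$
w_j=\sum_{l=1}^m\mathbb E\,\frac{\partial g}{\partial e_{jl}}(\xi).
$$

Lemma 6 shows that $w$ is a probability vector. For the linear proxy of [1], it is the collective weight $q_T$. For answers, it is an analogue of the Shapley value.

### 4.2 Influence Pricing

Prices are *$k$-clearing* if

$$
w_j\le 1/k\ \text{ for every } j,\qquad w_j=1/k\ \text{ whenever } y_j>1 .
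$$

Since influences sum to one, at most $k$ sources are priced. Nobody is silenced, since each priced source keeps the largest influence allowed. The condition involves neither $\theta$ nor the realized signals.

### 4.3 Theoretical Guarantees

**Theorem 1 (Universal pricing).** *For every monotone population, every exposure sequence and every integer $2\le k<n$, there exist $k$-clearing prices. Under any such prices:*

1. *(Estimates.) $\mathbb E(\hat\theta-\theta)^2\le 6v_k$.*
2. *(Answers.) For $\theta\ne0$ and $u=|\theta|/2$,*
$$
\mathbb P\big(\text{at least half of the answers differ from }\operatorname{sign}\theta\big)
\le 2\exp\Big(-\frac{u\,(F(u)-\frac12)}{\sqrt{6v_k}}\Big).
$$

For Gaussian noise, the effective sample size $N_{\rm eff}=s^2/\mathbb E(\hat\theta-\theta)^2$ is therefore at least $(\log k)/6$. For linear agents with $m=1$, the same prices give $N_{\rm eff}=1/\|w\|_2^2\ge k$.

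Theorem 1 concerns the population's average or vote. If the agents keep responding to one another, each individual becomes accurate.

**Theorem 2 (Accurate consensus).** *Let $m=1$, and let $K$ be fixed and irreducible with positive diagonal. Let $b(0)=e$ and $b_i(t+1)=U_i(b(t);C_{i\cdot})$. Assume that each $U_i(\cdot\,;c)$ is a $C^1$ aggregator, that $U_i$ is continuous in $c$, and that for some finite $L\ge1$,*

$$
c_j/L\le \partial_jU_i(b;c)\le Lc_j\qquad\text{for all } i,j,b,c .
$$

*Then, at any prices, all beliefs converge to a common limit $\theta_\infty$. For every $2\le k<n$, there are prices on at most $k$ sources with $\mathbb E(\theta_\infty-\theta)^2\le6v_k$.*

The bound does not depend on $L$. Agents may distort their attention by any bounded factor, in a way that depends on what they read.

The next result shows that the logarithm in Theorem 1 is unavoidable.

**Theorem 3 (Limits of pricing).** *For every $7\le k<n$ there is a network with a monotone population of estimates and one of answers such that, under every price vector with at most $k$ priced sources,*

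$$
\mathbb E(\hat\theta-\theta)^2\ge\frac1{100H_k^2},
\qquad
\mathbb P(\text{all answers are wrong})\ge\frac14e^{-2H_k|\theta|}-\frac1{2(k+1)}\quad(\theta\neq0).
$$

*When $n=k+1$, these bounds hold for all positive prices.*

For Gaussian noise, the worst-case guarantee from $k$ prices is thus $N_{\rm eff}=\Theta(\log k)$. For fixed $\theta\neq0$, the worst-case voting error is $\exp(-\Theta(\sqrt{\log k}))$. The bounds also match for $f(x)\propto e^{-|x|^\alpha}$ with $1<\alpha\le2$, where $v_k\asymp H_k^{-2}\asymp(\log k)^{2/\alpha-2}$.

**Corollary 4 (Dichotomy).** *Fix $\theta\ne0$. The following are equivalent.*

1. *The likelihood ratio $f(x-\theta)/f(x+\theta)$ is unbounded in $x$.*
2. *For every $\varepsilon>0$ there is a $k$ such that every monotone population of more than $k$ estimating agents, on every exposure sequence, reaches mean squared error at most $\varepsilon$ under some prices on at most $k$ sources.*
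3. *The same holds for answers, with the probability that at least half are wrong in place of mean squared error.*

So herding can always be priced away under Gaussian noise. Under Laplace or logistic noise, some arbitrarily large populations herd even if every source may be priced.

The existence proof uses a fixed point. For fixed $k$ and Lipschitz agents, it yields a polynomial-size search. Write $d(\mathbf C,\mathbf C')=\max_{i,t}\|C_{i\cdot}(t)-C'_{i\cdot}(t)\|_1$.

**Proposition 5 (Finding prices).** *Consider estimates with $m=1$, standard Gaussian noise and $2\le k<n$. Suppose that $K_{ii}(t)\ge\kappa\sum_jK_{ij}(t)$ for all $i,t$, and that for some $\Lambda\ge1$,*

$$
\|g(\xi;\mathbf C)-g(\xi;\mathbf C')\|_{L^2}\le\Lambda\, d(\mathbf C,\mathbf C')\qquad\text{for all }\mathbf C,\mathbf C'.
$$

*Put $\Gamma=\log(5k^2\Lambda/\kappa)$. An explicit list of at most $\binom nk(1+4k\Gamma\Lambda\sqrt{\log k})^k$ price vectors, each pricing at most $k$ sources, contains one with mean squared error at most $9/\log k$.*

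The list depends only on $n,k,\Lambda,\kappa$, and its members can be compared by simulation.

## 5 Examples

Throughout this section $m=1$.

**Equal attention and deletion both fail.** Let $K$ be the all-ones matrix and $T=1$. A reader with attention row $c$ scans the sources in order and reports

$$
\sum_j\Big(a_j\prod_{l<j}(1-a_l)\Big)e_j,\qquad a_j=\min(1,nc_j).
$$

Some $a_j$ equals one, so the coefficients sum to one. At uniform prices, attention is exactly doubly stochastic and the equalizer of [1] changes nothing. Yet everyone reports $e_1$. If any sources are deleted, everyone reports the first remaining signal. In contrast, prices with $a_j=1/(k+1-j)$ for $j<k$ give each of the first $k$ signals weight $1/k$.

**A small bias defeats equal attention.** On a path, let $K$ give weight $1/3$ to each neighbor and the remainder to oneself. This matrix is symmetric and doubly stochastic. Suppose agents average linearly, but multiply the weight of their left neighbor by $1+\eta$ and renormalize, where $0<\eta\le1$. Detailed balance shows that, from the second agent on, consensus weights decay with ratio $1/(1+\eta)$. Hence $N_{\rm eff}=O(1/\eta)$ for every $n$. The prices constructed for Theorem 2 raise it to at least $k$.

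**Three hypotheses that cannot be dropped.** In each case below, one signal determines all reports at every price vector.

- *Self-exposure.* Everyone sees only agent 1 and copies it.
- *Continuity.* On the complete graph, everyone copies the first source of largest weight.
- *Determinism.* On the complete graph, each source draws an independent exponential variable $E_j$, unrelated to the truth. Everyone copies the source minimizing $E_j/c_j$.

## 6 Conclusion

One price per source is enough to control herding among arbitrary monotone agents, provided that prices cap influence on the outcome. The number of sources that must be priced depends on the target accuracy and the signal distribution, and not on the size of the population.

The prices themselves depend on the agents, the network and the horizon. We have not proved that a decentralized update finds them. Whether particular LLM populations satisfy (M), (N) and (C) is an empirical question that this paper does not test.

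---

# Supplementary Materials

We write $w_S=\sum_{j\in S}w_j$, and use $a$ for a single coordinate $(j,l)$ of the signal vector.

## A Proof of Theorem 1 (Universal Pricing)

### A.1 Well-posedness of influence

**Lemma 6.** *Each $\tau_i$ is an aggregator. The vector $w$ is a probability vector and is continuous in $\mathbf C$. If $\mathbf C$ has the zero pattern in (L) for a set $S$, then $w_S\le|S|/n$.*

*Proof.* For answers, (N) implies that $b_i$ takes both values. By (M), $b_i(e-u\mathbf1)$ equals $1$ for very negative $u$ and $-1$ for very positive $u$. Hence $\tau_i(e)$ is finite, and it is the point where this function of $u$ changes sign. The same description is immediate for estimates.

The definition shows that $\tau_i$ is nondecreasing and commutes with adding constants. It is therefore 1-Lipschitz in the supremum norm.

By Fubini's theorem, for almost every $e$, the conclusions of (N) and (C) hold at $e-u\mathbf1$ for almost every $u$. Comparing the points of sign change gives

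$$
\tau_i(-e;\mathbf C)=-\tau_i(e;\mathbf C),\qquad \tau_i(e;\mathbf C^{(r)})\to\tau_i(e;\mathbf C)
$$

for almost every $e$. The common Lipschitz bound extends both statements to all $e$.

Almost everywhere, an aggregator has nonnegative partial derivatives that sum to one. So $w$ is a probability vector. We also record the following fact.

> $(*)$ If aggregators $g_r$ converge pointwise to $g$, then $\mathbb E\,\partial_ag_r(\xi)\to\mathbb E\,\partial_ag(\xi)$.

Indeed, the convergence is locally uniform, so the derivatives converge as distributions. They are uniformly bounded, so they converge weak-$*$ in $L^\infty$, and $\xi$ has an integrable density. This proves $(*)$, and with it the continuity of $w$.

Under (L), an agent outside $S$ contributes nothing to $w_S$. An agent inside $S$ contributes at most $1/n$. ∎

### A.2 Existence of clearing prices

We use log-prices $x_j=\log y_j$. A nonempty proper subset $S$ of the agents is the *top group* of a sequence $x^{(r)}$ if $x_j^{(r)}-\max_lx_l^{(r)}$ has a finite limit for $j\in S$ and tends to $-\infty$ for $j\notin S$.

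**Lemma 7.** *Let $w$ be a continuous map from $[0,\infty)^n$ to probability vectors. Suppose that $\limsup_r w_S(x^{(r)})\le|S|/n$ for every sequence with a top group $S$. Then for every $k<n$ there is an $x$ with $w_j(x)\le1/k$ for all $j$, and with equality whenever $x_j>0$.*

*Proof.* For $M>0$, Brouwer's theorem gives a point $x\in[0,M]^n$ with

$$
x_j=\min\{M,\ \max\{0,\ x_j+w_j(x)-1/k\}\}\qquad\text{for all } j.
$$

At this point,

$$
x_j>0\ \Rightarrow\ w_j\ge1/k,\qquad\quad x_j<M\ \Rightarrow\ w_j\le1/k. \tag{1}
$$

At most $k<n$ coordinates are positive, so some coordinate is zero. If for some $M$ no coordinate equals $M$, we are done.

Otherwise, let $M\to\infty$ along a sequence on which every $x_j-M$ converges in $[-\infty,0]$. This sequence has a top group $S$, whose coordinates are eventually positive. By (1), $w_S\ge|S|/k>|S|/n$, which contradicts the hypothesis. ∎

We check the hypothesis for a monotone population. Along a sequence with top group $S$, self-exposure gives

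$$
C_{ij}(t)\le\frac{K_{ij}(t)}{K_{ii}(t)}\cdot\frac{y_i}{y_j}\longrightarrow0
\qquad(i\notin S,\ j\in S). \tag{2}
$$

Every limit point of $\mathbf C$ thus has the zero pattern in (L). Compactness and Lemma 6 give $\limsup w_S\le|S|/n$. Hence $k$-clearing prices exist.

### A.3 Capped influence forces concentration

**Lemma 8.** *Let $G$ be Lipschitz, with $\partial_aG\ge0$ and $\sum_a\partial_aG\le1$ almost everywhere. Suppose $\mathbb E\,\partial_aG(\xi)\le1/k$ for every $a$, and put $V=6v_k$. Then $X=G(\xi)$ satisfies*

$$
\operatorname{Var}\psi(X)\le V\,\mathbb E\,\psi'(X)^2 \tag{3}
$$

*for every $C^1$ function $\psi$ with bounded derivative. If $G$ is bounded, then $\mathbb P(X\le\mathbb EX-t)\le2e^{-t/\sqrt V}$ for $t\ge0$.*

*Proof.* For $z\ge0$, the derivative $Q'(z)$ is the standard normal hazard rate divided by $h(Q(z))$. That normal hazard rate is at most $1+z$. By symmetry,

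$$
Q'(z)\le\frac{1+|z|}{h(Q(|z|))}\le\frac{1+|z|}{h(0)}. \tag{4}
$$

In particular $v_k<\infty$. Write $\xi_a=Q(Z_a)$ with $Z$ standard Gaussian, and set $D_a=\partial_aG(\xi)\in[0,1]$. As a function of $Z$, the variable $\Psi=\psi(X)$ is locally Lipschitz, with

$$
\partial_a\Psi=\psi'(X)\,D_a\,Q'(Z_a).
$$

By (4), it lies in the Gaussian Sobolev space.

*Step 1 (dual form of the variance).* For a polynomial $p(Z)$, put $\|p\|_*^2=\mathbb Ep^2+\mathbb E|\nabla p|^2$. In the orthonormal Hermite basis, $\|p\|_*^2=\sum_\alpha(1+|\alpha|)\hat p_\alpha^2$. Differentiation in $Z_a$ lowers $\alpha_a$ by one and multiplies the coefficient by $\sqrt{\alpha_a}$. Therefore

$$
\sum_a\ \sup_{p\ne0}\frac{(\mathbb E[p\,\partial_a\Psi])^2}{\|p\|_*^2}
=\sum_a\sum_{\alpha\ne0}\frac{\alpha_a}{|\alpha|}\hat\Psi_\alpha^2
=\operatorname{Var}\Psi. \tag{5}
$$

*Step 2 (two bounds on $p$).* Gaussian integration by parts gives

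$$
\mathbb E[Z_a^2p^2]=\mathbb Ep^2+2\,\mathbb E[Z_ap\,\partial_ap]
\le\mathbb Ep^2+\tfrac12\mathbb E[Z_a^2p^2]+2\,\mathbb E|\nabla p|^2 .
$$

Hence $\mathbb E[Z_a^2p^2]\le2\,\mathbb Ep^2+4\,\mathbb E|\nabla p|^2$.

Next, convexity gives $\mathbb E\,k^{D_a}\le1+(k-1)\mathbb ED_a\le2$. We use the entropy inequality $\mathbb E[Wp^2]\le\operatorname{Ent}(p^2)+\mathbb Ep^2\log\mathbb Ee^W$ with $W=D_a\log k$. Together with Gross's inequality $\operatorname{Ent}(p^2)\le2\,\mathbb E|\nabla p|^2$ [13], it gives

$$
(\log k)\,\mathbb E[D_ap^2]\le2\,\mathbb E|\nabla p|^2+(\log2)\,\mathbb Ep^2 .
$$

Since $Q'(z)^2\le v_k(z^2+\log k)$ and $D_a\le1$, the two bounds combine to

$$
\mathbb E[D_aQ'(Z_a)^2p^2]\le6v_k\|p\|_*^2 .
$$

*Step 3 (summation).* By Cauchy–Schwarz,

$$
(\mathbb E[p\,\partial_a\Psi])^2
\le\mathbb E[\psi'(X)^2D_a]\ \mathbb E[D_aQ'(Z_a)^2p^2]
\le V\,\mathbb E[\psi'(X)^2D_a]\,\|p\|_*^2 .
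$$

Substituting in (5) and using $\sum_aD_a\le1$ proves (3).

*Step 4 (tail).* We follow the standard argument, as in [14]. Let $A(\lambda)=\mathbb Ee^{-\lambda(X-\mathbb EX)}$. Apply (3) with $\psi(x)=e^{-\lambda(x-\mathbb EX)/2}$ on the range of $X$. This gives

$$
(1-V\lambda^2/4)\,A(\lambda)\le A(\lambda/2)^2 .
$$

Iterate from $\lambda=V^{-1/2}$. Since $A(\lambda/2^r)^{2^r}\to1$,

$$
A(V^{-1/2})\le\prod_{r\ge0}(1-4^{-r-1})^{-2^r}\le e^{2/3}<2 .
$$

Markov's inequality finishes the proof. ∎

Under $k$-clearing prices, $g$ satisfies the hypotheses of Lemma 8. For estimates, $\hat\theta-\theta=g(\xi)$. This has mean zero, because $g$ is odd and $\xi$ is symmetric. Taking $\psi(x)=x$ in (3) proves part 1 of Theorem 1.

### A.4 Discrete answers

For votes we also need a margin. The next lemma says that each agent is at least as reliable as one signal. Its counterpart for binary signals appears in [4].

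**Lemma 9.** *For every aggregator $\tau$ and every $u>0$, $\mathbb P(\tau(\xi)\ge-u)\ge F(u)$.*

*Proof.* Let $\sigma_a$ be independent signs, independent of $\xi$, with $\mathbb P(\sigma_a=1)=F(u)$. For $x\ge0$, log-concavity of $F$ and $F(0)=1/2$ give

$$
F(-x-u)\le2F(-u)F(-x),\qquad F(u-x)\ge2F(u)F(-x).
$$

These inequalities say that $\xi_a+u$ stochastically dominates $\sigma_a|\xi_a|$. Writing $\sigma|\xi|$ for the coordinatewise product, monotonicity gives

$$
\mathbb P(\tau(\xi)+u<0)\le\mathbb P(\tau(\sigma|\xi|)<0).
$$

Fix the magnitudes $|\xi|$. Consider the family of sets $\{a:\sigma_a=-1\}$ for which $\tau(\sigma|\xi|)<0$. Any two of its members intersect. Otherwise their sign vectors would satisfy $\sigma'\ge-\sigma$, and then $\tau(\sigma'|\xi|)\ge-\tau(\sigma|\xi|)>0$.

The biased Erdős–Ko–Rado theorem [15] states that a random set, containing each element independently with probability $q<1/2$, lies in a given intersecting family with probability at most $q$. Apply it with $q=1-F(u)$. ∎

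To prove part 2, we may assume by (N) that $\theta=2u>0$. Define

$$
\chi(x)=\min\{u,\max\{0,x+2u\}\},\qquad G=\frac1n\sum_i\chi(\tau_i).
$$

Both $G$ and $g-G$ are nondecreasing. Hence $0\le\partial_aG\le\partial_ag$, and Lemma 8 applies to $G$. Since $\chi(x)=u$ for $x\ge-u$, Lemma 9 gives $\mathbb EG(\xi)\ge uF(u)$.

If agent $i$ answers $-1$ at the signals $\xi+\theta\mathbf1$, then $\tau_i(\xi)\le-2u$, so $\chi(\tau_i(\xi))=0$. If at least half of the agents do so, then $G(\xi)\le u/2$. The tail bound of Lemma 8 with $t=u(F(u)-\frac12)$ completes the proof of Theorem 1. ∎

## B Proof of Theorem 2 (Accurate Consensus)

*Step 1 (convergence).* The Jacobian of the update map is row-stochastic and lies entrywise between $C/L$ and $LC$. The update map fixes zero. Integrating the Jacobian along a segment therefore gives $b(t+1)=\bar J(t)b(t)$, where $\bar J(t)$ has the same two properties.

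Since $C$ is irreducible with positive diagonal, every entry of $(C/L)^n$ is positive. Let $\rho(y)$ be the smallest entry. The intervals $[\min_ib_i(t),\max_ib_i(t)]$ are nested, and their length shrinks by a factor of at most $1-\rho(y)$ every $n$ rounds. So all beliefs converge to a common limit $g(e;y)$.

The function $\rho$ is continuous, so convergence is locally uniform in $y$. Thus $g(\cdot\,;y)$ is an aggregator that depends continuously on $y$. By $(*)$, the influences $w_j(y)=\mathbb E\,\partial_jg(\xi;y)$ are continuous as well.

*Step 2 (the top group is left and rarely re-entered).* Take a sequence of log-prices with top group $S$. Pass to any subsequence along which $C^{(r)}\to C^\infty$. By (2), $C^\infty_{ij}=0$ for $i\notin S$ and $j\in S$.

From every $i\in S$, there is a path out of $S$ along positive entries of $C^\infty$. To see this, take a shortest path from $i$ to $S^c$ in the support of $K$. Every vertex before its last vertex in $S$ has all its sources in $S$. Prices within $S$ have bounded ratios, so those sources keep positive weight in the limit. The last vertex in $S$ has a source outside $S$, so in the limit it gives all its weight to $S^c$.

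Consequently there are $\rho_0>0$ and $\varepsilon_r\to0$ with the following property for all large $r$. Any time-inhomogeneous Markov chain with transition matrices between $C^{(r)}/L$ and $LC^{(r)}$:

- leaves $S$ within $n$ steps with probability at least $\rho_0$, from any start in $S$;
- enters $S$ from outside with probability at most $\varepsilon_r$ at each step.

Its probability $q(t)$ of being in $S$ at time $t$ therefore satisfies $q(t+n)\le(1-\rho_0)q(t)+n\varepsilon_r$.

*Step 3 (clearing).* For fixed $e$ and $t$, the chain rule writes $\nabla_eb_1(t)$ as the first row of a product of $t$ Jacobians. This row is the distribution of such a chain after $t$ steps. Hence

$$
\sum_{j\in S}\frac{\partial b_1(t)}{\partial e_j}\le(1-\rho_0)^{\lfloor t/n\rfloor}+\frac{n\varepsilon_r}{\rho_0}.
$$

Take expectations and let $t\to\infty$, using $(*)$. This gives $w_S\le n\varepsilon_r/\rho_0$, which tends to zero. The subsequence was arbitrary, so $w_S\to0$ along the original sequence.

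Lemma 7 now gives prices on at most $k$ sources with $\max_jw_j\le1/k$. The error $\theta_\infty-\theta=g(\xi;y)$ has mean zero, and Lemma 8 bounds its variance by $6v_k$. ∎

## C Proof of Theorem 3 (Limits of Pricing) and Corollary 4

### C.1 The construction

Let $T=1$ and $N=k+1$, and call agents $1,\dots,N$ the *core*. Put $K_{ij}=1$ if $j\le N$ or $j=i$, and $K_{ij}=0$ otherwise. Only each agent's first signal is used, and we denote it by $e_j$.

For an attention row $c$ with positive weight on the core, define

$$
R(e;c)=\tfrac12\Big[\max_j\,(e_j+\log c_j)+\min_j\,(e_j-\log c_j)\Big],
$$

where $j$ ranges over core agents with $c_j>0$. This is an aggregator, it is continuous in $c$, and it is unchanged when $c$ is rescaled.

Agent $i$ reports the estimate

$$
b_i=\omega R(e;C_{i\cdot})+(1-\omega)e_i,\qquad \omega=\min\Big\{1,\ 2\sum_{j\le N}C_{ij}\Big\},
$$

with $b_i=e_i$ when $\omega=0$. Since $|R|\le\|e\|_\infty$, this is continuous at $\omega=0$ too, and the population is monotone. The answers $\operatorname{sign}b_i$ also form a monotone population, because the zero set of an aggregator is null.

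If at most $k$ sources are priced, some core agent has price one. Every reader then gives at least half its attention to the core, so $\omega=1$. All readers divide that attention in the same proportions $c_j\propto1/y_j$. So every agent reports the same estimate $\theta+R(\xi;c)$.

When $n=N$, any positive price vector can be rescaled to have minimum one, so all prices are covered.

### C.2 No prices concentrate $R$

Write $H=H_k$ and $x^*=F^{-1}(1-N^{-2})>0$. For $x\le x^*$, monotonicity of $h$ gives $f(x)\le H(1-F(x))$. For $x\ge x^*$, we have $f(x)\le f(x^*)=H/N^2$. Thus $f\le H(1-F)+H/N^2$ everywhere.

Let $A=\max_j(\xi_j+\log c_j)$ and $B=\min_j(\xi_j-\log c_j)$. The density of $A$ at $x$ is

$$
\sum_{j\le N}f(x-\log c_j)\prod_{l\ne j}F(x-\log c_l)\ \le\ H\big(\mathbb P(A>x)+1/N\big).
$$

Here we used that the events "only the $j$-th term exceeds $x$" are disjoint subsets of $\{A>x\}$. Let $x_0$ be the median of $A$. Integrating this differential inequality from $x_0$ gives

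$$
\mathbb P(A>x_0+2t)\ge\tfrac12e^{-2Ht}-1/N\qquad(t\ge0).
$$

By symmetry of the noise, $B$ has the law of $-A$. The events $\{A\le x_0\}$ and $\{B<-x_0-2t\}$ are both decreasing in $\xi$. Harris's inequality [16] states that decreasing events of independent variables are nonnegatively correlated. On the intersection of these events $R<-t$, so

$$
\mathbb P(R(\xi;c)<-t)\ge\frac14e^{-2Ht}-\frac1{2N}.
$$

Taking $t=|\theta|$ and using the symmetry of $R(\xi;c)$ proves the bound for answers. For $t=1/(4H)$ and $N\ge8$, the right side exceeds $0.08$. Hence

$$
\mathbb E\,R(\xi;c)^2\ge2t^2\cdot0.08=\frac1{100H^2},
$$

which proves Theorem 3. ∎

### C.3 The dichotomy

Write $f=e^{-W}$ with $W$ convex and even, and let $\ell\in(0,\infty]$ be the limiting slope of $W$ at $+\infty$. Monotone convergence gives

$$
\frac1{h(x)}=\int_0^\infty e^{W(x)-W(x+u)}\,du\ \longrightarrow\ \frac1\ell\qquad(x\to\infty).
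$$

The supremum of $f(x-\theta)/f(x+\theta)$ is $e^{2|\theta|\ell}$. So statement 1 of Corollary 4 is equivalent to $\ell=\infty$.

If $\ell=\infty$, then (4) gives $Q'(z)=o(|z|)$. Therefore $v_k\to0$, and Theorem 1 yields statements 2 and 3.

If $\ell<\infty$, then $H_k\le\ell$ for all $k$. For large $k$, Theorem 3 bounds both errors below by positive constants independent of $k$. A guarantee for one value of $k$ would imply it for all larger values, so statements 2 and 3 fail. ∎

## D Proof of Proposition 5 (Finding Prices)

Take the fixed point in the proof of Lemma 7 with $M=k\Gamma$. We show that no coordinate equals $M$.

Suppose one does. The coordinates take at most $k+1$ distinct values, including $0$ and $M$. So two consecutive values differ by at least $\Gamma$. Let $S$ be the set of agents above this gap. By (1), $w_S\ge|S|/k$.

Each reader outside $S$ gives $S$ total attention at most $e^{-\Gamma}/\kappa$. Moving that attention to the reader itself produces a tuple $\mathbf C'$ with $d(\mathbf C,\mathbf C')\le2e^{-\Gamma}/\kappa$. By Lemma 6, $w_S(\mathbf C')\le|S|/n$.

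Gaussian integration by parts gives $w_S=\mathbb E\big[g(\xi)\sum_{j\in S}\xi_j\big]$. By Cauchy–Schwarz,

$$
w_S(\mathbf C)\le\frac{|S|}n+\sqrt{|S|}\,\frac{2\Lambda e^{-\Gamma}}\kappa
\le|S|\Big(\frac1{k+1}+\frac2{5k^2}\Big)<\frac{|S|}k,
$$

a contradiction. Hence there are $k$-clearing log-prices in $[0,k\Gamma]^n$, and their root mean squared error is at most $\sqrt{6/\log k}$.

Round these log-prices down to multiples of $\eta=1/(4\Lambda\sqrt{\log k})$. Each attention weight changes by a factor between $e^{-\eta}$ and $e^{\eta}$, so $\mathbf C$ moves by at most $2\eta$ in the distance $d$. The root mean squared error is then at most

$$
\frac{\sqrt6+\frac12}{\sqrt{\log k}}\le\frac3{\sqrt{\log k}}.
$$

The list consists of all vectors of log-prices with at most $k$ nonzero coordinates, each a multiple of $\eta$ in $[0,k\Gamma]$. It has at most $\binom nk(1+k\Gamma/\eta)^k$ members. ∎
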